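# MINIMUM ABERRATION WITHOUT ORTHOGONALITY: A SHARP BOUND AND OPTIMAL DESIGNS

Claude

*Autonomous unpublished manuscript*

Cheng and Tang derived minimum aberration from the bias of least squares estimators, and then minimized this bias over regular designs. This paper asks how much can be gained by admitting all two-level designs. For a main effects model with $m$ factors and $n<2m$ runs, we show that the leading term of their criterion satisfies $N_2\ge m(2m-n)/2$. The bound is asymptotically attained for all such $n$ as $m\to\infty$, and we characterize the designs that attain it exactly. Consequently, the best regular designs can be improved by a factor arbitrarily close to $3/2$, and never by more. For infinite families of parameters we determine the minimum aberration designs among all designs. They are nonorthogonal unless $n/(n-m)$ is an even integer, but are at least 96% efficient. The bound extends to models containing all effects of order at most $q$. When $n=2m=2^k$ and a fixed set of block effects or interactions is also fitted, the weak minimum aberration designs of Cheng and Tang can be improved by an unbounded factor, but only by ill-conditioned designs.

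**1. Introduction.** This paper studies how small the contamination of estimated factorial effects by neglected interactions can be made with a given number of runs. Cheng and Tang (2005), extending Tang and Deng (1999), measured this contamination by the squared norms $N_2,N_3,\ldots$ of the alias matrices, and showed that minimizing them sequentially unifies many versions of minimum aberration. Their principle applies to every design that allows estimation of the fitted model. Their optimality results, however, compare only regular designs.

Most related theory also assumes orthogonality. Chen and Hedayat (1996) minimized the number of words of length three among regular designs. Butler (2003) and Xu (2003) used the inner products of runs to obtain bounds and optimality results for nonregular designs. Their criteria put orthogonality first, and so select an orthogonal array whenever one exists. The norm of the alias matrix of an arbitrary design was proposed as a criterion by Hedayat, Raktoe and Federer (1974), and Jones and Nachtsheim (2011) showed by computer search that giving up some efficiency can reduce it. The closest theoretical result for arbitrary designs that we know of is due to Webb (1968) and Margolin (1969): main effects can be estimated free of 2-factor interactions (2fi's) only if $n\ge 2m$. Margolin also showed that the designs achieving this with $n=2m$ are foldovers. We give quantitative versions of both facts.

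Section 2 proves the lower bound and, for main effects models, settles the case of equality. Section 3 constructs optimal designs and compares them with regular designs. Section 4 treats models with additional effects, which is the setting of Lemma 3 and Theorem 3 of Cheng and Tang (2005).

We now fix notation. A design $D$ is any $n\times m$ matrix of $\pm1$, and its rows are called runs. The fitted model is
$$Y=\gamma_0\mathbf 1+W_1\gamma_1+\varepsilon,$$
and we always require $(\mathbf 1,W_1)$ to have full column rank. The design is orthogonal if the columns of this matrix are orthogonal. Write the least squares estimator as $\hat\gamma_1=LY$, so that $LW_1=I$ and $L\mathbf 1=0$. A neglected group of effects $\gamma_j$ with model matrix $W_j$ causes the bias $C_j\gamma_j$, where $C_j=LW_j$. Put
$$N_j=\|C_j\|^2=\operatorname{tr}(C_j^TC_j).$$
A design has minimum aberration if it sequentially minimizes $N_2,N_3,\ldots$. For a regular design and a main effects model, $N_2=3A_3$, where $A_3$ counts the defining words of length three.

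Let $H_k$ be the regular saturated design with $2^k$ runs, and let $H_r\subset H_k$ be generated by $r$ independent columns. We write $J$ for a matrix of ones, $\circ$ for the entrywise product and $A^{[j]}$ for the $j$th entrywise power of $A$. Finally, $X_c$ is the diagonal matrix whose diagonal is column $c$ of $D$. The matrix inequalities of Schur, Oppenheim and Kantorovich used below are in Horn and Johnson (2013).

## 2. A lower bound for all designs.

2.1. *The bound.* The matrix $X_c$ is an involution, so it must preserve part of any subspace of dimension greater than $n/2$. This forces the eigenvalues $\pm1$ on a matrix of alias coefficients. Since eigenvalues do not depend on the basis, no orthogonality is needed.

LEMMA 1. *Let $W$ be an $n\times p$ matrix with column space $V$, let $MW=I$, and let $X$ be diagonal with entries $\pm1$. Put $T=MXW$ and $U=\{u:XWu\in V\}$. Then:*

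(i) *$\dim U\ge 2p-n$, and $T$ maps $U$ to itself with $T^2u=u$ for $u\in U$;*

(ii) *$\sum_i\|Tu_i\|^2\ge\dim U$ for every orthonormal basis $(u_i)$ of $U$;*

(iii) *if $\|T\|^2=2p-n$, then $\dim U=2p-n$, $T$ vanishes on $U^\perp$ and $T$ is symmetric.*

PROOF. The matrix $W$ maps $U$ bijectively onto $V\cap XV$, which has dimension at least $2p-n$ and is invariant under $X$. For $u\in U$ we have $XWu=WTu$. This gives (i). Let $B$ represent the restriction of $T$ to $U$ in the basis $(u_i)$. Then $\dim U=\operatorname{tr}(B^2)\le\|B\|^2$, with equality only if $B$ is symmetric. This gives (ii). Extending $(u_i)$ to an orthonormal basis of $\mathbb R^p$ gives (iii). □

THEOREM 1. *Let $1\le q<m$, let $\gamma_1$ consist of all effects involving at most $q$ factors, and let $\gamma_2$ consist of the $(q+1)$-factor interactions. Then every design satisfies*
$$N_2\ge\frac{m}{q+1}(n^*-n),\qquad\text{where}\quad n^*=2\sum_{i=0}^q\binom{m-1}{i}.\tag{1}$$
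*In particular, for a main effects model,*
$$N_2\ge m(2m-n)/2.\tag{2}$$

PROOF. Fix a factor $c$, and apply Lemma 1 with $W=(\mathbf 1,W_1)$, $M=(W^TW)^{-1}W^T$ and $X=X_c$. The $p=\sum_{i\le q}\binom mi$ columns of $W$ are indexed by the sets of at most $q$ factors. Multiplication by $X_c$ adds $c$ to a set or removes it.

Let $\mathcal F$ be the family of $q$-sets not containing $c$. The remaining $e=2\sum_{i\le q-1}\binom{m-1}{i}$ columns are permuted by $X_c$. Listing them first gives
$$T=\begin{pmatrix}\Pi&*\\0&T'\end{pmatrix},$$
where $\Pi$ has order $e$. By Lemma 1(i), at least $2p-n$ eigenvalues of $T$ equal $\pm1$. Hence at least $2p-n-e=n^*-n$ eigenvalues of $T'$ do. By Schur's inequality, $\|T'\|^2$ is at least the sum of the squared moduli of the eigenvalues. Thus $\|T'\|^2\ge n^*-n$.

For $A,B\in\mathcal F$, the $(A,B)$ entry of $T'$ is the $(A,B\cup\{c\})$ entry of $C_2$. A given entry of $C_2$ arises in this way for at most $q+1$ factors $c$. Summing over $c$ proves (1). □

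The number $n^*$ is the bound of Rao (1947) for orthogonal arrays of strength $2q+1$. Thus every run by which a design falls short of Rao's bound costs at least $m/(q+1)$ in $N_2$. The proof uses only $MW=I$, so no other linear estimator that is unbiased under the fitted model can do better. For every $q$, equality holds for the half fraction with $m=2q+1$ and resolution $m$, where $N_2=\binom{2q+1}{q}$ and $n^*-n=\binom{2q}{q}$.

2.2. *The case of equality.* From here through Section 3.2, $\gamma_1$ consists of the main effects and $\gamma_j$ of the $j$-factor interactions.

DEFINITION 1. A *simplex of dimension $s\ge1$* is a set of $s+1$ runs, any two of which have inner product $-m/s$. A design is a *simplex design* if its runs can be partitioned into $n-m$ simplices so that runs in different simplices are orthogonal.

The runs of a simplex sum to zero, so $s$ is odd, and they span a space of dimension $s$. A simplex of dimension one is a mirror pair $\{x,-x\}$. If $n-m$ simplices partition the runs, their dimensions add up to $m$. In particular, a simplex design has rank $m$ and balanced columns, so it allows estimation of the fitted model.

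THEOREM 2. *Let $n\le2m$. A design attains (2) if and only if its runs can be partitioned into $n-m$ simplices so that each simplex of dimension greater than one is orthogonal to all runs outside it. For such a design, with $m\ge3$ and dimensions $s_1,\ldots,s_{n-m}$,*
$$6N_3\ge m^2\Big(2m-n+\sum_i\frac1{s_i}\Big)-m(3m-2),\tag{3}$$
*with equality if and only if it is a simplex design.*

PROOF. Let $V$ be the column space of $D$, and put $K=DD^T$ and $T_c=LX_cD$. Column $c$ of $T_c$ is $L\mathbf 1=0$, and column $b\ne c$ is the column of $C_2$ for the 2fi $bc$. Hence
$$2N_2=\sum_c\|T_c\|^2.\tag{4}$$
Suppose that (2) is attained. By Lemma 1, each term in (4) equals $2m-n$, and Lemma 1(iii) applies to every $T_c$.

We first show that $D$ is balanced. The number $t_{abc}=(T_c)_{ab}=\sum_iL_{ai}D_{ib}D_{ic}$ is symmetric in $b,c$ by definition, and in $a,b$ by Lemma 1(iii). So $t_{bbc}=t_{cbb}=0$, which gives $\operatorname{tr}T_c=0$. Let $E_\pm$ be the eigenspaces of $X_c$, with dimensions $n_\pm$. Then
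$$V\cap X_cV=(V\cap E_+)\oplus(V\cap E_-),\qquad \dim(V\cap E_\pm)\ge m+n_\pm-n.$$
Both inequalities are equalities, because $\dim(V\cap X_cV)=2m-n$. The trace of $T_c$ is that of $X_c$ on $V\cap X_cV$, which is therefore $n_+-n_-$. Thus $n_+=n_-$. It follows that $L=(D^TD)^{-1}D^T$, with kernel $V^\perp$, and that $\mathbf 1\in V^\perp$.

Next we find the partition. The kernel of $T_c$ has dimension $n-m$, and $X_cD$ maps it injectively into $V^\perp$, which has the same dimension. Hence $V^\perp\subset X_cV$, that is, $X_cV^\perp\subset V$. For $y,z\in V^\perp$ we thus have $y^TX_cz=0$ for all $c$, which says that $y\circ z\in V^\perp$. A subspace that contains $\mathbf 1$ and is closed under entrywise products consists of all vectors constant on the parts of some partition. Here there are $n-m$ parts, and the runs in each part sum to zero. So no part has size one, and parts of size two are mirror pairs.

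Let $P$ be the orthogonal projection onto $V$. It is the sum of the projections $P_B$ onto the vectors that are supported on a part $B$ and sum to zero. Since $DT_cD^T=PX_cK$ is symmetric and $PK=KP=K$, the matrix $K$ commutes with $PX_cP$. By linearity, it commutes with $P\operatorname{diag}(v)P$ for every $v\in V$. Let run $i$ lie in a part $B$ of size $b>2$, let $e_i$ be the $i$th unit vector, and take $v=Pe_i=e_i-\mathbf 1_B/b$. Then
$$P\operatorname{diag}(v)P=vv^T-P_B/b.$$
The only positive eigenvalue of this matrix is $1-2/b$, and its eigenspace is spanned by $v$. Therefore $Ke_i=Kv$ is a multiple of $v$. As $K_{ii}=m$, run $i$ has inner product $-m/(b-1)$ with the other runs of $B$ and is orthogonal to all runs outside $B$. This proves necessity.

Now suppose that $D$ has the stated structure. It is balanced, so $L^TL$ is the Moore–Penrose inverse $K^+$, and $K^+\mathbf 1=0$. Newton's identities give $2W_2W_2^T=K^{[2]}-mJ$ and $6W_3W_3^T=K^{[3]}-(3m-2)K$. Hence
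$$2N_2=\operatorname{tr}(K^+K^{[2]}),\qquad 6N_3=\operatorname{tr}(K^+K^{[3]})-m(3m-2).$$
The matrix $K$ is block diagonal. A simplex $B$ of dimension $s>1$ gives the block $m(s+1)P_B/s$, whose contribution to $\operatorname{tr}(K^+K^{[j]})$ is
$$m^{j-1}\frac{s^2}{s+1}\{1-(-1/s)^j\}.$$
This equals $m(s-1)$ for $j=2$ and $m^2(s-1+1/s)$ for $j=3$. The mirror pairs, say $t$ of them, together give a block
$$m\begin{pmatrix}R&-R\\-R&R\end{pmatrix}.$$
Here $R$ has unit diagonal, and it is positive definite because $K$ has rank $m$. This block contributes $0$ for $j=2$ and $m^2\operatorname{tr}(R^{-1}R^{[3]})$ for $j=3$. Thus $2N_2=m\sum_i(s_i-1)=m(2m-n)$, proving sufficiency.

For (3), it remains to show that $\operatorname{tr}(R^{-1}R^{[3]})\ge t$, with equality if and only if $R=I$. Oppenheim's inequality states that $\det(A\circ B)\ge\det A\prod_iB_{ii}$ for positive semidefinite $A$ and $B$. It gives $\det R^{[3]}\ge\det R$. The eigenvalues of $R^{-1/2}R^{[3]}R^{-1/2}$ therefore have product at least one, and so have sum at least $t$. Equality holds exactly when they all equal one, that is, when $R^{[3]}=R$. The off-diagonal entries of $R$ lie in $(-1,1)$, so this means $R=I$. □

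For $n=2m$ all simplices are mirror pairs, and we recover Margolin's characterization. In an orthogonal design, all nonzero eigenvalues of $K$ equal $n$. Since a simplex of dimension $s$ then forces $n=m(s+1)/s$, *an orthogonal design can attain (2) only if $n/(n-m)$ is an even integer.*

## 3. Designs that attain the bound.

3.1. *Minimum aberration among all designs.* Theorem 2 is restrictive enough to determine the whole sequence $N_2,N_3,\ldots$ of an optimal design. Call a simplex design *equitable* if the dimensions of its simplices differ by at most two.

THEOREM 3. *Let $m\ge3$, and suppose that an equitable simplex design with $n$ runs and $m$ factors exists. Then the designs with minimum aberration among all two-level designs of that size are exactly the equitable simplex designs.*

PROOF. The given design attains (2), so every minimum aberration design has the structure in Theorem 2. Its dimensions are $n-m$ positive odd integers with sum $m$. If $s'\ge s+4$, replacing $s,s'$ by $s+2,s'-2$ strictly decreases $\sum_i1/s_i$. The right side of (3) is therefore minimized only by the unique multiset of dimensions differing by at most two. So the equitable simplex designs are exactly the sequential minimizers of $N_2,N_3$. They share the same $K$, up to the order of the runs. Since $W_jW_j^T$ is an entrywise polynomial in $K$, they share every $N_j=\operatorname{tr}(K^+W_jW_j^T)$. □

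These designs lose little precision. If the dimensions are $s$ and $s+2$, the eigenvalues of $D^TD$ are $m(s+1)/s$ and $m(s+3)/(s+2)$. They have mean $n$ and ratio $\kappa\le3/2$. By the Kantorovich inequality, the average variance of the main effect estimators is at most $(1+\kappa)^2/(4\kappa)\le25/24$ times that of an orthogonal design.

The design $H_k\setminus H_r$ is a simplex design, whose simplices are the $2^r$ groups of runs that agree on $H_r$. Indeed, two distinct runs have inner product $-2^r$ if they are in the same group, and $0$ otherwise. When there are no additional effects, Theorem 3 of Cheng and Tang (2005) can therefore be strengthened as follows.

COROLLARY 1. *For $1\le r<k$ and $k\ge3$, the design $H_k\setminus H_r$ has minimum aberration for the main effects model among all two-level designs of its size, orthogonal or not.*

Mixing two dimensions fills the gaps between these designs.

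PROPOSITION 1. *Let $u$ be the order of a Hadamard matrix. An equitable simplex design exists in each of the following cases:*

(i) *$m=12u$, and $n$ is a multiple of 8 with $4m/3\le n\le2m$;*

(ii) *$s$ is odd, Hadamard matrices of orders $2s+2$, $2s+6$, $4s$ and $4s+8$ exist, $m=8s(s+2)u$, and $n$ is a multiple of 16 with $m(s+3)/(s+2)\le n\le m(s+1)/s$.*

PROOF. Let $h_1,\ldots,h_u$ be the rows of a Hadamard matrix, and let $E_1,\ldots,E_u$ be designs with the same number of factors. Stack the matrices
$$h_1\otimes E_1,\ \ldots,\ h_u\otimes E_u.\tag{5}$$
Runs from different matrices are orthogonal, and inner products within each matrix are multiplied by $u$. So if all $E_i$ are simplex designs, the result is a simplex design, and the dimensions of the simplices are preserved.

For (i), let each $E_i$ be either the 24-run foldover of a Hadamard matrix of order 12 or the 16-run design $H_4\setminus H_2$. Both have 12 factors, and their simplices have dimensions one and three, respectively.

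For (ii), delete the constant column and one other column from a normalized Hadamard matrix of order $2s+2$. This leaves two orthogonal simplices of dimension $s$. Apply (5) to $4s+8$ copies of this design. Do the same with dimension $s+2$ and $4s$ copies. We obtain two simplex designs with $8s(s+2)$ factors, having $8s(s+3)+16$ and $8s(s+3)$ runs. Now apply (5) again, with each $E_i$ one of these two. □

EXAMPLE 1. Take $u=12$ in (i), with eight 24-run and four 16-run components. The result has 256 runs and 144 factors, and consists of 96 mirror pairs and 16 tetrahedra. It has minimum aberration among all designs, with $N_2=2304$. By (6) below, the best regular design has $N_2=3072$, and by the remark after Theorem 2 no orthogonal design reaches 2304. The price is an average variance $28/27$ times that of an orthogonal design, and an $N_3$ about 21% larger than that of the regular minimum aberration design.

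EXAMPLE 2. If only $N_2$ matters, let each $E_i$ in (5) be either $H_2$ or the 6-run foldover of the $3\times3$ matrix $J-2I$. By Theorem 2, the bound (2) is then attained for $m=3u$ and every even $n$ from $4u$ to $6u$. For 36 factors in 64 runs this gives $N_2=144$, against 192 for the best regular design.

3.2. *Arbitrary run sizes.* Exact equality in (2) requires divisibility conditions. We now show that they have no effect asymptotically. Let $\mu(n,m)$ be the minimum of $N_2$ over all designs.

Let $\kappa_t$ be the smallest ratio of the extreme eigenvalues of $FF^T$, over all $t\times t$ matrices $F$ of $\pm1$. We use the result of Alexeev, Jasper and Mixon (2025, Theorem 1) that $\kappa_t\to1$ as $t\to\infty$. For a minimizing $F$ the eigenvalues have mean $t$, so $\lambda_{\min}\ge t/\kappa_t$.

THEOREM 4. *As $m\to\infty$, uniformly over $m<n<2m$,*
$$\mu(n,m)=(1+o(1))\,m(2m-n)/2.$$

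PROOF. Only the upper bound is needed. Put $f=n-m$. Take a minimizing $F$ of order $m$, with rows $x_1^T,\ldots,x_m^T$, and use the partial foldover with runs $x_1,\ldots,x_m,-x_1,\ldots,-x_f$.

In terms of $\theta=F\gamma_1$, least squares is explicit. The estimate $\hat\gamma_0$ is the mean of the $2f$ paired observations. For $i\le f$, $\hat\theta_i$ is half the difference within pair $i$. For $i>f$, $\hat\theta_i=Y_i-\hat\gamma_0$. When $Y$ is the column of the 2fi $bc$, we get $\hat\theta_i=0$ for $i\le f$ and $\hat\theta_i=(x_ix_i^T-G)_{bc}$ for $i>f$, where $G=f^{-1}\sum_{i\le f}x_ix_i^T$.

The matrix $G$ is positive semidefinite, has trace $m$, and has eigenvalues at most $\lambda_{\max}/f$. Consequently,
$$N_2\le\frac1{2\lambda_{\min}}\sum_{i>f}\|x_ix_i^T-G\|^2\le\frac{2m-n}{2\lambda_{\min}}\Big(m^2+\frac{m\lambda_{\max}}f\Big)\le\kappa_m\Big(1+\frac1f\Big)\frac{m(2m-n)}2.$$
This suffices when $f\ge\sqrt m$.

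When $f<\sqrt m$, take a minimizing $F$ of order $n$. Change the signs of rows so that its first column is $\mathbf 1$, and let $D$ consist of $m$ other columns. The least squares coefficients of any $\pm1$ vector then have squared length at most $n/\lambda_{\min}\le\kappa_n$. So $N_2\le\kappa_n\binom m2$, which suffices because $2m-n>m-\sqrt m$. □

We can now say how far regular designs are from optimal. Let $n=2^k$ and $n/2<m<n$. Put $f=n-m$, and choose $h=2^r$ with $h/2<f\le h$. Chen and Hedayat (1996) showed that $A_3$ is minimized among regular designs by adjoining to $H_k\setminus H_r$ a set of $h-f$ columns of $H_r$ containing no word of length three. The design $H_k\setminus H_r$ has $(n-h)(n-2h)/6$ such words, and each adjoined column adds $(n-h)/2$. The regular minimum $\mu_{\rm reg}$ of $N_2$ therefore satisfies
$$2\mu_{\rm reg}=(n-h)(n+h-3f)=m(2m-n)+(h-f)(2f-h).\tag{6}$$

COROLLARY 2. *For $n=2^k$ and $n/2<m<n$, we have $\mu_{\rm reg}/\mu<3/2$. If also $m\le3n/4$, then $\mu_{\rm reg}/\mu=3n/(4m)+o(1)$ uniformly as $n\to\infty$. In particular, the constant $3/2$ is best possible.*

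PROOF. For $m\le3n/4$, (6) gives $2\mu_{\rm reg}=3n(2m-n)/4$. Apply (2) and Theorem 4. For $m>3n/4$, we have $(h-f)(2f-h)\le h^2/8\le n^2/128$ and $m(2m-n)>3n^2/8$, so the ratio is below $49/48$. □

3.3. *Models containing all 2-factor interactions.* For $q=2$, the bound (1) is $N_2\ge m(m^2-m+2-n)/3$. Partial foldovers show that this too is asymptotically sharp when $m$ is a power of four. For such $m$, the Kerdock codes provide $g=m/2$ Hadamard matrices $G_1,\ldots,G_g$ of order $m$ such that rows of different matrices have inner product $\pm\sqrt m$ [Calderbank, Cameron, Kantor and Seidel (1997)].

THEOREM 5. *Let $q=2$, let $m\ge4$ be a power of four, and let $n=m^2/2+am$ for an integer $1\le a\le m/2$. There is a design with*
$$N_2\le m(m^2-n)/3+O(m^3/\sqrt a),$$
*where the implied constant is absolute. For these parameters, (1) is thus asymptotically attained whenever $n/m^2$ tends to a limit in $(1/2,1)$.*

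PROOF. Let $\mathcal P$ be the set of rows of $G_1,\ldots,G_a$, and $\mathcal Q$ the set of rows of the other matrices. The design is $\mathcal P\cup(-\mathcal P)\cup\mathcal Q$.

Let $E$ contain the constant column and all 2fi columns on $\mathcal P\cup\mathcal Q$. The entries of $EE^T$ are $1+\{(x^Tx')^2-m\}/2$. So $EE^T/(gm)$ is the orthogonal projection onto the vectors having the same sum on every $G_i$. Its rank is $1+g(m-1)=1+\binom m2$, and hence $E^TE=gmI$. The model is estimable: if a polynomial in the model vanishes on the design, its linear part vanishes on $\mathcal P$ and is zero, and then its even part is zero because $E$ has full column rank.

Fix a 3-factor interaction $y(x)$. Write its least squares fit as $e(x)+\beta^Tx$, where $e$ is the even part, with coefficient vector $\alpha$. The fit minimizes
$$2\sum_{\mathcal P}\{(y-\beta^Tx)^2+e^2\}+\sum_{\mathcal Q}(y-\beta^Tx-e)^2.\tag{7}$$
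Let $\bar y_i$ be the mean of $y$ on $G_i$, and put $\beta_0=(am)^{-1}\sum_{\mathcal P}y(x)x$. One candidate fit has $\beta=0$, with $e=0$ on $\mathcal P$ and $e=y-\bar y_i$ on $G_i$ for $i>a$. It gives (7) the value $2am+m\sum_{i>a}\bar y_i^2$. For any fit, (7) is at least $2am(1-2\beta^T\beta_0+\|\beta\|^2)$. Comparing the two and using $2\beta^T\beta_0\le\|\beta\|^2/2+2\|\beta_0\|^2$, we find that the least squares fit has
$$\|\beta\|^2\le4\|\beta_0\|^2+a^{-1}\sum_i\bar y_i^2.$$

Now sum over the $\nu=\binom m3$ choices of $y$. We have $\sum_yy(x)y(x')=\psi(x^Tx')$, where $\psi(t)=\{t^3-(3m-2)t\}/6$. Here $\psi(m)=\nu$, $\psi(0)=0$, and $t\psi(t)\le0$ at $t=\pm\sqrt m$. It follows that $\sum_y\|\beta_0\|^2\le\nu/a$ and $\sum_y\bar y_i^2=\nu/m$. Thus $\sum_y\|\beta\|^2\le5\nu/a$, and $\sum_y\|\beta\|\le\nu\sqrt{5/a}$ by the Cauchy–Schwarz inequality.

Given $\beta$, the vector $e$ is an orthogonal projection, with the weights in (7), of the vector equal to $0$ on $\mathcal P$ and to $y-\beta^Tx$ on $\mathcal Q$. Since $\sum_{\mathcal Q}xx^T=|\mathcal Q|I$ and $|\mathcal Q|=m^2-n$,
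$$gm\|\alpha\|^2=\sum_{\mathcal P\cup\mathcal Q}e^2\le\sum_{\mathcal Q}(y-\beta^Tx)^2\le(m^2-n)(1+\|\beta\|)^2.$$
The result follows from $N_2\le\sum_y(\|\alpha\|^2+\|\beta\|^2)$, because $\nu/(gm)\le m/3$ and $m^2-n\le gm$. □

We have not determined whether (1) is asymptotically attained for fixed $q\ge3$.

**4. Weak aberration with additional effects.** We turn to the class of criteria in Section 3.1 of Cheng and Tang (2005). Now $W_1=(D_1,D_2)$, where $D_1$ contains the main effects of $m$ major factors. The $\pm1$ matrix $D_2$ contains $S$ additional effects, such as important 2fi's or effects of minor factors, for example blocking factors. As in their equation (10), we let $W_2$ contain all 2fi's of the major factors. A fitted 2fi then adds the constant 1 to $N_2$.

When the constant term is written out, their Lemma 3 says that regular designs satisfy
$$N_2\ge m(2m-n+S)/2,\tag{8}$$
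and their Theorem 3 attains this with $D_1=H_k\setminus H_r$ and $D_2\subset H_r$. We show that the term $m(2m-n)/2$ is unavoidable, whereas the term $mS/2$ depends on conditioning.

4.1. *A bound in terms of the condition number.*

THEOREM 6. *Let $\kappa=\lambda_{\max}/\lambda_{\min}$ be the ratio of the extreme eigenvalues of $W_1^TW_1$, and let $d=\max(2m-n,0)$. Every design satisfies*
$$N_2\ge\frac m2\Big(d+\frac{2m-n+S-d}{\kappa}\Big).$$
*In particular, (8) holds for all orthogonal designs, and $N_2\ge m(2m-n+S/\kappa)/2$ for all designs with $n\le2m$.*

PROOF. Define $X_c$ from column $c$ of $D_1$, and put $T_c=LX_cD_1$. Then (4) still holds. Let $U_1\subset U_2$ be the spaces of vectors $u$ for which $X_cD_1u$ lies in the column space of $D_1$ and of $W_1$, respectively. Their dimensions are at least $d$ and $2m-n+S$.

Apply Lemma 1(ii) to $D_1$ and the first $m$ rows of $L$. It shows that an orthonormal basis of $U_1$ contributes at least $\dim U_1$ to $\|T_c\|^2$. For $u\in U_2$ we have $X_cD_1u=W_1T_cu$, and hence
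$$\lambda_{\min}\|u\|^2\le\|D_1u\|^2=\|W_1T_cu\|^2\le\lambda_{\max}\|T_cu\|^2.$$
Extending the basis to $U_2$ gives $\|T_c\|^2\ge(1-1/\kappa)\dim U_1+(\dim U_2)/\kappa$. Now sum over $c$. □

4.2. *Designs below the regular bound.* For the rest of the paper, let $n=2m=2^k$ with $k\ge3$, and let $S\ge1$. The bound (8) is then $mS/2$, and that of Theorem 6 is $mS/(2\kappa)$. Consider designs with
$$D_1=\begin{pmatrix}F\\-F\end{pmatrix},\qquad D_2=\begin{pmatrix}Z\\Z\end{pmatrix},\tag{9}$$
where $F=(f_1,\ldots,f_m)$ is nonsingular and the columns $z$ of $Z$ are balanced and orthogonal. The columns of $D_1$ are orthogonal to $\mathbf 1$, $D_2$ and $W_2$. So the model is estimable, and
$$N_2=\frac1{m^2}\sum_z\sum_{b<c}\{z^T(f_b\circ f_c)\}^2=\frac1{2m^2}\sum_zz^T(FF^T)^{[2]}z.\tag{10}$$
We first show that the dependence on $\kappa$ in Theorem 6 cannot be improved in general by more than a factor of four.

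PROPOSITION 2. *Let $n=2m=2^k$, and let the additional effects be the main effects of $S\le m/2$ minor factors. For every power of two $a$ with $2\le a\le m/2$, there is a design with $\kappa=a-1$ and*
$$N_2=\frac{mS}2\cdot\frac{4\kappa}{(1+\kappa)^2}.$$

PROOF. Let $C$ be a conference matrix of order $a$. Thus $C$ has zero diagonal, other entries $\pm1$, and $CC^T=(a-1)I$. Such matrices exist for all powers of two, by the doubling construction for skew Hadamard matrices. With $G$ a Hadamard matrix of order $m/(2a)$, put
$$F=\begin{pmatrix}C+I&C-I\\C-I&C+I\end{pmatrix}\otimes G,\qquad\text{so that}\qquad FF^T=m\begin{pmatrix}I&\rho I\\\rho I&I\end{pmatrix},$$
where $\rho=1-2/a$. Take $z^T=(\zeta^T,-\zeta^T)$ for $S$ distinct columns $\zeta$ of a Hadamard matrix of order $m/2$. Then (10) equals $mS(1-\rho^2)/2$. The eigenvalues of $W_1^TW_1$ are $n$ and $n(1\pm\rho)$. Hence $\kappa=a-1$ and $1-\rho^2=4\kappa/(1+\kappa)^2$. □

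If $\kappa$ is unrestricted, $N_2$ need not grow with the run size at all.

THEOREM 7. *Let $n=2m=2^k$ with $k\ge3$, and take any design with $D_1=H_k\setminus H_{k-1}$ and $D_2\subset H_{k-1}$, so that $N_2=mS/2$. Suppose that its $S\ge1$ additional effects involve $v$ of the major factors. By changing only the columns of the other major factors, one obtains a design with*
$$N_2<S(4+3v/2).$$
*In particular, $N_2<4S$ is attainable when the additional effects are block effects.*

PROOF. The given design has the form (9), where $F$ is the Sylvester Hadamard matrix and $Z$ consists of nonconstant columns of $F$. Keep the $v$ columns involved in the additional effects, so that $D_2$ is unchanged.

For $y\in\{\pm1\}^m$, let $y^{(i)}$ be $y$ with its $i$th sign reversed. The vectors $y^{(1)},\ldots,y^{(m)}$ form a basis, since $J-2I$ is nonsingular. For uniformly random $y$, each $\{z^T(f_b\circ y^{(i)})\}^2$ has mean $m$. We may therefore fix $y$ such that
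$$\frac1{m^2}\sum_z\sum_{b\ \mathrm{kept}}\sum_{i=1}^m\{z^T(f_b\circ y^{(i)})\}^2\le vS.$$
Complete the kept columns to a nonsingular matrix with $m-v$ of the vectors $y^{(i)}$.

There are three kinds of pairs in (10). Pairs with one kept column contribute at most $vS$, by the choice of $y$. The product of two kept columns is either equal or orthogonal to a given $z$, and the pairs with product $z$ are disjoint. These pairs contribute at most $vS/2$. Finally, $z^T(y^{(i)}\circ y^{(j)})=-2(z_i+z_j)$, which is nonzero for fewer than $m^2/4$ pairs because $z$ is balanced. Pairs of new columns thus contribute less than $4S$. □

The two settings therefore behave differently. For a main effects model, the optimal designs of Theorem 3 are at least 96% efficient, although the criterion makes no reference to variance. With additional effects, Theorems 6 and 7 together show that, in the setting of Theorem 7, every design minimizing $N_2$ has $\kappa>m/(8+3v)$. Here the general criterion should be combined with a constraint on efficiency, as in Jones and Nachtsheim (2011).

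EXAMPLE 3. Suppose that 128 factors are to be studied in 256 runs arranged in two blocks. Every orthogonal design has $N_2\ge64$, and the design of Cheng and Tang attains this. Proposition 2 gives $N_2=48$ with $\kappa=3$, and $N_2=28$ with $\kappa=7$. Theorem 7 gives $N_2<4$, and by Theorem 6 any design achieving this has $\kappa>16$.
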